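# THE OPTIMAL EXPONENT OF SUBSPACE REDUCTION FOR QUADRATIC SAFE POLICY UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trust-region policy update with $m$ constraints can be restricted to the span of $m+1$ natural gradients, with no loss at first order and an $O(\delta)$ loss at KL budget $\delta$. We determine how much a larger subspace can reduce this loss. For fixed $m\ge1$ and quadratic surrogates with Fisher-relative curvature $\kappa$, the best $n$-dimensional subspace chosen independently of the cost budgets has worst-case score error $\kappa\delta\,n^{-2/m}$, up to a factor polylogarithmic in $n$. The lower bound holds in single-state constrained MDPs. The upper bound is an existence result that needs no convexity, constraint qualification or spectral gap, and it preserves the step length and all first-order scores exactly. Thus Dudley's exponent for convex bodies also governs subspace approximation of nonconvex quadratic images, although it fails for general smooth maps. We also locate the onset of the lower bound. It holds at every radius above Polyak's convexity radius, whereas below that radius polylogarithmically many directions in the inverse accuracy suffice.

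## 1 INTRODUCTION

Constrained trust-region methods choose a policy step by trading a reward surrogate against $m$ cost surrogates inside a Fisher ball (Achiam et al., 2017). Anonymous (2027) shows that the span $\mathcal S_m$ of the natural gradients is the smallest subspace that reproduces every first-order trade-off. Their Reward–Constraint Subspace (RCS) method optimizes quadratic models on this span. They give two finite-step guarantees: an $O(\delta^{3/2})$ gap along a regular small-radius branch, and an $O(\delta)$ comparator for arbitrary steps. In their experiments, one extra direction recovers most of the gap at a given cost budget.

This suggests a quantitative question: *how accurately can $n$ directions reproduce all finite-step trade-offs of the quadratic model?* Like $\mathcal S_m$, the subspace must serve all cost budgets. For a single known budget, the line through the optimizer would be a trivial answer.

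The main obstacle is nonconvexity. A convex set in $\mathbb R^{m+1}$ can be approximated to accuracy $\epsilon$ using $O(\epsilon^{-m/2})$ supporting points or half-spaces (Dudley, 1974; Bronshteyn & Ivanov, 1975). But the scores attainable by a quadratic map need not form a convex set. A subspace can contain every minimizer of every Lagrangian and still miss a constrained optimum by order $\kappa\delta$ (Section 4.1). We show that the convex exponent is nevertheless correct.

Our contributions, all for fixed $m\ge1$, are:

- **A lower bound for every linear decision domain.** On explicit quadratic instances, every $n$-dimensional subspace loses $\Omega(\kappa\delta n^{-2/m})$ at some cost budget. No bounded number of added directions improves the order of the $O(\delta)$ comparator uniformly over instances.
- **A domain attaining this exponent without convexity.** Every quadratic instance has a subspace of dimension $O(\epsilon^{-m/2}\log^{m+1}(1/\epsilon))$ with error at most $\epsilon\kappa\delta$, simultaneously for all $\delta$. The key step shows that preserving a few low eigenvalues of every combination of quadratic forms preserves their whole nonconvex joint range.
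- **A sharp threshold in the radius.** Let $\sigma$ be the smallest singular value of the Fisher-whitened gradients. For quadratic surrogates, the worst-case dimension is polylogarithmic in $1/\epsilon$ when $\delta<\sigma^2/(8\kappa^2)$. It is $\epsilon^{-m/2}$, up to logarithms, when $\delta>\sigma^2/(8\kappa^2)$.

## 2 BACKGROUND

At the current policy of a constrained Markov decision process (CMDP), let $\widehat L_R(d)$ be the reward-loss surrogate of a step $d\in\mathbb R^p$. Let $\widehat C_i(d)$ be the cost residuals, with offsets $c_i=\widehat C_i(0)$, and let $H\succ0$ be the Fisher matrix. We use whitened coordinates $u=H^{1/2}d$, so the trust region is the Euclidean ball $\mathbb B_r$ of radius $r=\sqrt{2\delta}$.

The *score map* $F=(F_0,\dots,F_m)$ has components $F_0(u)=\widehat L_R(d)-\widehat L_R(0)$ and $F_i(u)=\widehat C_i(d)-c_i$. The update solves

$$\min_{u\in\mathbb B_r}F_0(u)\quad\text{s.t.}\quad c_i+F_i(u)\le0,\quad i=1,\dots,m. \tag{1}$$

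The cost budgets enter only through the offsets. Unless stated otherwise, $F$ is quadratic:

$$F_i(u)=a_i^\top u+\tfrac12u^\top G_iu,$$

with $G_i$ symmetric and possibly indefinite. The whitened tangent domain is $\mathcal U=\operatorname{span}\{a_0,\dots,a_m\}=H^{1/2}\mathcal S_m$. For $w\in\mathbb R^{m+1}$ put $a_w=\sum_i w_ia_i$ and $G_w=\sum_i w_iG_i$, and define

$$\kappa=\max_{\|w\|=1}\|G_w\|,\qquad \sigma=\min_{\|w\|=1}\|a_w\|.$$

Unmarked norms are Euclidean or operator norms. We assume $\kappa>0$, since otherwise $\mathcal U$ is exact.

The *score error* of a subspace $V$ is the Hausdorff distance between the full and restricted score images:

$$\mathcal E_r(V)=\max_{u\in\mathbb B_r}\ \min_{v\in V\cap\mathbb B_r}\|F(u)-F(v)\|. \tag{2}$$

Whenever (1) is feasible, some step in $V\cap\mathbb B_r$ has both excess reward loss and constraint violations at most $\mathcal E_r(V)$. The projection argument of Anonymous (2027, Corollary 2) gives $\mathcal E_r(\mathcal U)\le2\kappa\delta$.

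We write $P_V$ for orthogonal projection onto $V$. For symmetric $M$, we write $M[x]=x^\top Mx$, and $M|_V$ for the compression of $M$ to $V$. Eigenvalues are ordered $\lambda_1\le\lambda_2\le\cdots$. Constants such as $C_m$ depend only on their subscripts, and never on $p$.

## 3 METHODOLOGY

Section 3.1 states the lower bound, and Section 3.2 gives a domain that attains its exponent. Section 3.3 treats small radii and smooth surrogates. Proofs are in Appendix A.

### 3.1 A lower bound for every decision domain

**Theorem 1 (Dimension lower bound).** *Let $m,n\ge1$, $\kappa,\delta>0$ and $\sigma\ge0$, and suppose $\rho:=\sigma/(2\kappa r)<1$. There is a quadratic score map with parameters $\kappa,\sigma$, in dimension $p=m+1+O_\rho(n)$, with the following property. For every subspace $V$ with $\dim V\le n$, there are offsets for which (1) is feasible and every $v\in V\cap\mathbb B_r$ either violates a constraint, or exceeds the optimal reward loss, by more than*

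$$\kappa\delta\,n^{-2/m}/C_{m,\rho}. \tag{3}$$

*In particular, $\mathcal E_r(V)$ is at least this quantity.*

The subspace may depend on $\delta$ and on the entire map $F$. The hypothesis $\rho<1$ is equivalent to $\delta>\sigma^2/(8\kappa^2)$. This regime includes every radius at a KKT point of the surrogate problem, where $\sigma=0$. The theorem does not rely on dependent gradients, however: in the construction, the $a_i$ are orthogonal and have equal length $\sigma$.

### 3.2 A score-preserving domain without convexity

**Theorem 2 (Nonconvex score preservation).** *For every quadratic score map with $m\ge1$ and every $0<\epsilon\le1/2$, there is a subspace $V\supseteq\mathcal U$ with*

$$\dim V\le C_m\,\epsilon^{-m/2}\log^{m+1}(1/\epsilon)$$

*such that every $u\in\mathbb R^p$ has a representative $v\in V$ satisfying*

$$\|v\|=\|u\|,\qquad a_i^\top v=a_i^\top u\ \ (0\le i\le m),\qquad \|F(v)-F(u)\|\le\tfrac12\epsilon\kappa\|u\|^2. \tag{4}$$

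*Hence $\mathcal E_r(V)\le\epsilon\kappa\delta$ at every radius. If all $a_i$ vanish, the logarithmic factor can be omitted.*

**Corollary 1 (Optimal exponent).** *For $n\ge m+1$ and $\rho<1$,*

$$\frac{n^{-2/m}}{C_{m,\rho}}\ \le\ \sup_F\ \inf_{\dim V\le n}\frac{\mathcal E_r(V)}{\kappa\delta}\ \le\ C_m\,n^{-2/m}(\log n)^{2+2/m},$$

*where $F$ ranges over quadratic maps in all dimensions $p$ with parameters $\kappa,\sigma$.*

For homogeneous forms, Theorems 1 and 2 match up to constants. Any $m+1$ real symmetric matrices have a common compression of size $O_m(\epsilon^{-m/2})$ whose joint numerical range is within $\epsilon\kappa$ of the original, convex or not. This size is optimal in the worst case.

Theorem 2 rests on two propositions. The first turns approximation of eigenvalues into approximation of individual score vectors.

**Proposition 1 (Spectral transfer).** *Let $\Theta\subset\mathbb R^k$ be compact and convex, and let $\theta\mapsto M_\theta$ be an affine family of symmetric matrices. Suppose $\epsilon>0$, $\dim V\ge k+1$, and*

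$$\lambda_j(M_\theta|_V)\le\lambda_j(M_\theta)+\epsilon\qquad(\theta\in\Theta,\ j\le k+1).$$

*Then for every unit vector $u$ there is a single unit vector $v\in V$ such that*

$$M_\theta[v]\le M_\theta[u]+(k+2)\epsilon\qquad\text{for all }\theta\in\Theta.$$

To preserve first-order scores exactly, we apply this with arbitrarily large penalties supported on $\mathcal U$. Treating the penalty weights as ordinary parameters would raise the exponent. The second proposition shows that they cost only logarithms.

**Proposition 2 (Eigenvalue approximation under arbitrary penalties).** *Suppose $\|G_w\|\le\|w\|_\infty$ for all $w\in\mathbb R^{m+1}$. Let $E$ be a subspace, let $1\le J<\dim E^\perp$, and let $0<\epsilon\le1/2$. There is $V\supseteq E$ with*

$$J\le\dim V\le C_{m,J}(1+\dim E)\,\epsilon^{-m/2}\log^{m+1}(1/\epsilon)$$

*such that*

$$\lambda_j\big((G_w+T)|_V\big)\le\lambda_j(G_w+T)+6\epsilon \tag{5}$$

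*for all $j\le J$, all $\|w\|_\infty\le1$, and all symmetric $T=P_ETP_E$. If $E=\{0\}$, the logarithmic factor can be omitted.*

### 3.3 The radius threshold and smooth surrogates

The condition $\rho<1$ in Theorem 1 cannot be relaxed to any larger threshold. This follows from Polyak's convexity principle and a standard Krylov estimate.

**Proposition 3 (Below the threshold).** *Suppose $\sigma>2\kappa r$, and put $\vartheta=\kappa r/(\sigma-\kappa r)<1$. For $l\ge1$, the space*

$$\mathcal K_l=\operatorname{span}\{G_w^{\,j}a_w:\ w\in\mathbb R^{m+1},\ 0\le j<l\}$$

*has dimension at most $\binom{l+m+1}{m+1}$ and satisfies $\mathcal E_r(\mathcal K_l)\le4\kappa\delta\,\vartheta^{2l-1}$.*

Thus $O_{m,\rho}(\log^{m+1}(1/\epsilon))$ directions give error $\epsilon\kappa\delta$ when $\rho>1$. When $\rho<1$, the worst case needs $\Omega_{m,\rho}(\epsilon^{-m/2})$.

We can also give the dimension needed for a $\delta^{3/2}$ comparator when no regular branch is assumed.

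**Corollary 2 (A $\delta^{3/2}$ comparator without constraint qualifications).** *Let $\delta\le1/4$. Suppose a smooth score map differs from its quadratic Taylor model by at most $M\|u\|^3$ on $\mathbb B_r$, and the model has curvature $\kappa$. Then some subspace of dimension $O_m(\delta^{-m/4}\log^{m+1}(1/\delta))$ has score error at most $(\kappa+6M)\delta^{3/2}$. Conversely, for fixed $K>0$, guaranteeing error $K\kappa\delta^{3/2}$ for all quadratic maps requires dimension $\Omega_{m,K}(\delta^{-m/4})$.*

## 4 EXAMPLES

Three examples address three questions. **Q1 (duality):** would it suffice to preserve the Lagrangian minimizers? **Q2 (structure):** would bounded curvature suffice in place of quadratic structure? **Q3 (realizability):** do the hard score maps arise from policies?

### 4.1 Lagrangian minimizers do not suffice

Take $m=1$, $p=2$, $r=1$, and

$$F(x,z)=(x,-x)-\big(x^2+\tfrac12z^2\big)(1,1).$$

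For every nonzero $w\ge0$, all minimizers of $w^\top F$ on the disc lie in $\{(\pm1,0)\}\subset\mathcal U$. On $\mathcal U\cap\mathbb B_1$, however, $\max(F_0,F_1)=|x|-x^2\ge0$, while $F(0,1)=(-\tfrac12,-\tfrac12)$. With $c_1=\tfrac12$, restricting to $\mathcal U$ therefore loses at least $\tfrac12$ in reward.

### 4.2 Bounded curvature does not suffice

Choose a smooth nondecreasing $\psi$ that vanishes on $(-\infty,3/4]$, with $0\le\psi''\le1$ and $\psi(1)>0$. Choose $2n$ unit vectors $w_j$ in the positive orthant of $\mathbb R^{m+1}$, at pairwise distances at least $\eta=n^{-1/m}/C_m$. On $\mathbb R^{2n}$ set

$$F(u)=-\kappa r^2\sum_j\psi(u_j/r)\,w_j.$$

Then $\|\nabla^2(w^\top F)\|\le\kappa\|w\|$ everywhere. On $\mathbb B_r$, at most one summand is nonzero.

If $\dim V\le n$, some coordinate vector $e_i$ has $\|P_Ve_i\|^2\le1/2<(3/4)^2$. Hence every score of $V\cap\mathbb B_r$ is a multiple of some $w_j$ with $j\ne i$. Its distance from $F(re_i)$ is at least $\kappa r^2\psi(1)\eta/\sqrt2$. So smooth maps with bounded curvature can force error $\Omega_m(\kappa\delta n^{-1/m})$, and the exponent $2/m$ fails for them.

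### 4.3 Realization in a single-state CMDP

Let $F$ be smooth, with $F(0)=0$ and gradients $a_i$ at the origin. Choose $t>0$ so small that $|tF_i|<1/2$ near $\mathbb B_r$ and $I-4t^2\sum_ia_ia_i^\top\succ0$. Let $\Gamma$ be the positive square root of this matrix.

An action consists of a vector in $\mathbb R^p$ and bits $b_0,\dots,b_m$. For $u$ near $\mathbb B_r$, the policy $\pi_u$ draws the vector from $\mathcal N(\Gamma u,I)$ and independently sets each $b_i=1$ with probability $\frac12+tF_i(u)$. The reward is $-b_0/t$, and the costs are $b_i/t\ge0$.

At $u=0$, the Fisher matrix is $\Gamma^2+4t^2\sum_i a_ia_i^\top=I$. With one state, the increments of the population likelihood-ratio surrogates equal $F$ exactly. With discount $\gamma$, the true reward-loss and cost increments equal $F/(1-\gamma)$. Theorem 1 uses offsets $c_i=-F_i(u^*)$ with $u^*\in\mathbb B_r$. These correspond to the positive budgets $(\frac1{2t}+F_i(u^*))/(1-\gamma)$.

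## 5 CONCLUSION

For quadratic surrogates and fixed $m$, enlarging the tangent domain to $n$ directions improves the worst-case finite-step comparator by $n^{-2/m}$, up to logarithms, and by no more. Duality gaps and degenerate gradients do not worsen this exponent. Below the convexity radius, much faster convergence is available.

We have not removed the logarithmic factor for nonzero gradients, optimized the dependence on $m$, or determined the rate at $\rho=1$. Theorem 2 concerns the existence of a domain, and we claim no running time for constructing it.

## REPRODUCIBILITY STATEMENT

No result depends on numerical experiments. Appendix A proves the statements of Section 3. Beyond textbook facts, the only external result used is Polyak's convexity principle, which is needed for Proposition 3 alone.

## A GEOMETRIC DERIVATIONS

Write $S_j(M)=\lambda_1(M)+\dots+\lambda_j(M)$, with $S_0=0$. Ky Fan's trace principle states that $S_j(M)=\min_{\dim L=j}\operatorname{tr}(M|_L)$. In particular, $S_j$ is concave and is $j$-Lipschitz in operator norm.

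### A.1 The dimension lower bound

**Proof of Theorem 1.** Put $\zeta=(1+\rho)/2$, $\beta=(1-\zeta)/4$ and $N=\lceil n/\beta\rceil$. Let $\bar w=(1,\dots,1)/\sqrt{m+1}$.

Consider the unit vectors $w$ with positive coordinates and $2\rho/(1+w^\top\bar w)<\zeta$. They form an open subset of the $m$-sphere, which contains $\bar w$ and depends only on $m,\rho$. We can therefore choose $w_1,\dots,w_N$ in this set at pairwise distances at least $\eta=N^{-1/m}/C_{m,\rho}\le1$.

For $u=(x,z)\in\mathbb R^{m+1}\times\mathbb R^N$, define

$$F(x,z)=\sigma x+\frac\kappa2\|x\|^2\,\bar w-\frac\kappa2\sum_{j=1}^Nz_j^2\,w_j.$$

Here $\|a_w\|=\sigma\|w\|$, and $G_w$ is diagonal with entries $\kappa w^\top\bar w$ and $-\kappa w^\top w_j$. So the parameters are exactly $\sigma$ and $\kappa$.

Set $\tau_j=w_j^\top\bar w$ and $x_j=-\sigma w_j/(\kappa(1+\tau_j))$. Then $\|x_j\|\le\zeta r$. Define

$$u_j=\big(x_j,\ \sqrt{r^2-\|x_j\|^2}\;e_j\big).$$

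Using $w_j^\top w_k=1-\frac12\|w_j-w_k\|^2$ and completing the square gives, for $v=(x,z)$,

$$w_j^\top\big(F(v)-F(u_j)\big)=\frac\kappa2\big(r^2-\|v\|^2\big)+\frac\kappa2(1+\tau_j)\|x-x_j\|^2+\frac\kappa4\sum_kz_k^2\|w_j-w_k\|^2. \tag{A.1}$$

All three terms are nonnegative on $\mathbb B_r$.

Let $\Delta=\kappa\delta\eta^2\beta^2/(2\sqrt{m+1})$. Call $j$ *served* if some $v\in V\cap\mathbb B_r$ has $F_i(v)\le F_i(u_j)+\Delta$ for all $i=0,\dots,m$. For this $v$, the left side of (A.1) is at most $\sqrt{m+1}\,\Delta=\kappa r^2\eta^2\beta^2/4$. Hence

$$r^2-\|v\|^2\le\tfrac12\beta^2r^2,\qquad \|x\|\le(\zeta+\beta)r=(1-3\beta)r,\qquad \sum_{k\ne j}z_k^2\le\beta^2r^2.$$

Since $\beta\le1/4$,

$$z_j^2\ge r^2\big(1-\tfrac32\beta^2-(1-3\beta)^2\big)\ge2\beta r^2.$$

Thus $\|P_V(0,e_j)\|^2\ge2\beta$ for every served $j$. The sum of these squared norms over all $j$ is at most $\operatorname{tr}P_V\le n$. So at most $n/(2\beta)\le N/2$ indices are served.

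Choose an unserved $j$ and set $c_i=-F_i(u_j)$ for $i\ge1$. Then $u_j$ is feasible for (1). A step in $V\cap\mathbb B_r$ with excess reward loss and violations at most $\Delta$ would serve $j$, so none exists. Since $N\le2n/\beta$, this proves (3). ∎

### A.2 From eigenvalues to the nonconvex image

**Proof of Proposition 1.** Subtracting $M_\theta[u]I$, we may assume $M_\theta[u]=0$ for all $\theta$. Put $\eta=(k+2)\epsilon$, and let

$$\Pi_\theta=(\eta I-M_\theta|_V)_+$$

be the positive part, as an operator on $V$. Its range $L_\theta$ is spanned by the eigenvectors of $M_\theta|_V$ with eigenvalue below $\eta$. The map $\theta\mapsto\Pi_\theta$ is Lipschitz, because the positive part is the Frobenius projection onto the positive semidefinite cone. We construct a continuous choice of unit vector in $L_\theta$.

*Low rank.* Suppose $j=\dim L_\theta\le k$. We claim that $\Pi_\theta P_Vu\ne0$. Otherwise $u\perp L_\theta$, and the trace principle applied to $L_\theta\oplus\mathbb Ru$ gives

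$$S_{j+1}(M_\theta)\le S_j(M_\theta|_V)\le S_{j+1}(M_\theta|_V)-\eta\le S_{j+1}(M_\theta)+(k+1)\epsilon-\eta.$$

This is a contradiction. The set $\{\theta:\operatorname{rank}\Pi_\theta\le k\}$ is compact. Hence every $y\in V$ sufficiently near $P_Vu$ has $\Pi_\theta y\ne0$ throughout this set.

*High rank.* For an integer $i\ge1$, let $\Theta_i$ be the set where $\Pi_\theta$ has at least $k+1$ eigenvalues that are at least $1/i$. Take an $h$-net of $\Theta_i$, inside $\Theta_i$, with $O(h^{-k})$ points.

Suppose $y\in V$, $\|y\|\le2$, and $\Pi_\theta y=0$ for some $\theta\in\Theta_i$. Then $\|\Pi_{\theta'}y\|=O(h)$ at a net point $\theta'$. This confines $k+1$ orthogonal coordinates of $y$ to intervals of length $O(h)$. The set of all such $y$ therefore has volume $O(h^{-k}h^{k+1})$ in $V$, with constants independent of $h$. So it is a null set, and so is the union over $i$.

We can thus choose $y$ near $P_Vu$ with $\Pi_\theta y\ne0$ for every $\theta\in\Theta$. The map $v(\theta)=\Pi_\theta y/\|\Pi_\theta y\|$ is continuous and satisfies $M_\theta[v(\theta)]<\eta$.

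*One vector for all parameters.* The last step is a special case of the minimax inequality of Fan (1972). Let $q(\theta)$ be the gradient of the affine function $\theta'\mapsto M_{\theta'}[v(\theta)]$. By Brouwer's theorem, the map $\theta\mapsto\operatorname{Proj}_\Theta(\theta+q(\theta))$ has a fixed point $\theta^*$. There, $q(\theta^*)^\top(\theta-\theta^*)\le0$ for all $\theta\in\Theta$. Consequently

$$M_\theta[v(\theta^*)]\le M_{\theta^*}[v(\theta^*)]<\eta\qquad(\theta\in\Theta).\qquad∎$$

### A.3 A two-sided covering lemma

We need cells on which a convex function stays nearly affine after reflection and dilation. This is a functional form of the Macbeath-region coverings used in convex approximation (see Arya et al., 2017). We give a direct proof, using the parametrization idea of Minty (1962) and Dudley (1974).

**Lemma 1.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $s>0$. There is a set of at most $C_{m,\Lambda}(1+s^{-m/2})$ centers in $[-1,1]^m$ such that every $\xi\in[-1,1]^m$ has a center $\xi_0$ with*

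$$\Phi(\xi_0+2h)+\Phi(\xi_0-2h)-2\Phi(\xi_0)\le s,\qquad h=\xi-\xi_0.$$

**Proof.** It suffices to obtain the bound $2s$. Let

$$K_\xi=\{y:\ \Phi(x)\ge\Phi(\xi)+y^\top(x-\xi)-s\ \text{ for all }x\in\mathbb R^m\}.$$

This is a nonempty compact convex subset of the ball of radius $\Lambda$. Its width $W_\xi(h)=\max_{y,y'\in K_\xi}h^\top(y-y')$ is a seminorm in $h$. Let $y_\xi$ be the centroid of $K_\xi$ in its affine hull. The Minkowski–Radon centroid inequality gives

$$\max_{y\in K_\xi}h^\top(y-y_\xi)\ge W_\xi(h)/(m+1).$$

For $h=\xi'-\xi$ and $y\in K_\xi$, adding the defining inequalities of $y$ and $y_{\xi'}$ gives $h^\top(y-y_{\xi'})\le2s$. Therefore

$$\frac{W_\xi(h)}{m+1}\le2s+h^\top(y_{\xi'}-y_\xi)\le2s+\tfrac14\big\|(\xi'+y_{\xi'})-(\xi+y_\xi)\big\|^2.$$

Partition $\mathbb R^m$ into cubes of diameter $2\sqrt s$, and group the points $\xi\in[-1,1]^m$ by the cube containing $\xi+y_\xi$. There are at most $C_{m,\Lambda}(1+s^{-m/2})$ groups. Within a group $\Omega$, we have $W_\xi(\xi'-\xi)\le3(m+1)s$. Hence, for each $\xi\in\Omega$, the seminorm $W_\xi$ is at most $6(m+1)s$ on $Q=\overline{\operatorname{conv}}(\Omega-\Omega)$.

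The set $Q$ is the unit ball of a norm on its span, and $\Omega$ lies in a translate of $Q$. Put $\eta=1/(13(m+1))$. By the usual volume bound, at most $(1+2/\eta)^m$ sets $\xi_0+\eta Q$ with $\xi_0\in\Omega$ cover $\Omega$. Use these points as centers. Then every $\xi$ has a center with $W_{\xi_0}(2(\xi-\xi_0))<s$.

Finally, take $b=\pm2(\xi-\xi_0)$, $g\in\partial\Phi(\xi_0)$ and $g'\in\partial\Phi(\xi_0+b)$, and put $\beta=b^\top(g'-g)$. The two subgradient inequalities give

$$\Phi(x)\ge\Phi(\xi_0)+g'^\top(x-\xi_0)-\beta\qquad\text{for all }x.$$

If $\beta\ge s$, then $g+(s/\beta)(g'-g)\in K_{\xi_0}$, which contradicts $W_{\xi_0}(b)<s$. So $\beta<s$, and

$$\Phi(\xi_0+b)-\Phi(\xi_0)\le g'^\top b<g^\top b+s.$$

Adding over the two signs, with the same $g$, completes the proof. ∎

### A.4 Eigenvalue approximation under arbitrary penalties

**Proof of Proposition 2.** By scaling, and continuity at $w=0$, it suffices to treat $\|w\|_\infty=1$. Enlarging $V$ can only lower the left side of (5). We may therefore treat the $2(m+1)$ facets of the cube separately and add the resulting spaces.

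On one facet, write $G_w=G(\xi)$, an affine function of $\xi\in\mathbb R^m$. It is $1$-Lipschitz and has norm at most $1$ on $[-1,1]^m$. Put $D(\xi)=G(\xi)|_{E^\perp}$.

*Step 1: cells.* At each scale $s=2^i\epsilon<2/\epsilon$, $i\ge0$, apply Lemma 1 to

$$\Phi(\xi)=-S_J(D(\xi))-S_{J+1}(D(\xi)).$$

The total number of centers over all scales is $O_{m,J}(\epsilon^{-m/2})$.

Fix a scale $s$ and a center $\xi_0$. From an ordered orthonormal eigenbasis of $D(\xi_0)$, let $L$ be the span of the first $J$ vectors and let $f$ be the next vector. Set $K=E\oplus L$ and $\alpha(\xi)=D(\xi)[f]$. Consider

$$\beta_1=\operatorname{tr}(D|_L)-S_J(D),\qquad \beta_2=\operatorname{tr}(D|_L)+\alpha-S_{J+1}(D).$$

These functions of $\xi$ are convex, nonnegative and zero at $\xi_0$. Their sum differs from $\Phi$ by an affine function. So if $\xi=\xi_0+h$ is assigned to this center, then $\beta_1+\beta_2\le s$ on the segment $[\xi_0-2h,\xi_0+2h]$. On that segment,

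$$|\lambda_{J+1}(D)-\alpha|\le s, \tag{A.2}$$

$$\lambda_j(D|_L)\le\lambda_j(D)+s\qquad(j\le J), \tag{A.3}$$

$$N:=D|_{K^\perp}-(\alpha-s)I\succeq0. \tag{A.4}$$

For (A.2), use $\lambda_{J+1}(D)=\alpha+\beta_1-\beta_2$. For (A.3), the $J$ differences $\lambda_j(D|_L)-\lambda_j(D)$ are nonnegative by interlacing and sum to $\beta_1$. For (A.4), the trace principle on $L\oplus\mathbb Rz$ gives $D[z]\ge\alpha-\beta_2$ for every unit $z\in K^\perp$.

Since $N$ is affine in $\xi$, applying (A.4) at both endpoints yields

$$-\tfrac12N(\xi_0)\preceq N(\xi)-N(\xi_0)\preceq\tfrac12N(\xi_0). \tag{A.5}$$

If $E=\{0\}$, then $T=0$. By (A.3), the sum of the spaces $L$ at scale $\epsilon$ already proves the proposition, with no logarithm.

*Step 2: the subspace.* For each scale and center, define operators on $K^\perp$ by

$$A(\xi,\mu)=(G(\xi)-\mu I)|_{K^\perp},\qquad A_0=N(\xi_0)+5sI,\qquad R=I-A_0^{-1}A(\xi,\mu).$$

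Let $B(\xi)=P_{K^\perp}G(\xi)P_K$ and $l=\lceil\log(1/\epsilon)/\log(5/3)\rceil$. The truncated Neumann series

$$Z(\xi,\mu)=-\sum_{i=0}^{l-1}R^iA_0^{-1}B(\xi)$$

is a polynomial of degree at most $l$ in the $m+1$ variables $(\xi,\mu)$. It has at most $\binom{l+m+1}{m+1}$ coefficients, each of rank at most $\dim K=\dim E+J$.

Let $V$ be the sum, over all scales and centers, of $K$ and the ranges of these coefficients. Its dimension satisfies the stated bounds.

Now fix $\xi$, $T$ and $j\le J$, and put

$$\mu=\lambda_j(G(\xi)+T)+\epsilon,\qquad M=G(\xi)+T-\mu I,\qquad \omega=\lambda_{J+1}(D(\xi))-\mu.$$

*Step 3: the case $\omega\le4\epsilon$.* Use the center of $\xi$ at scale $\epsilon$. Since $L\subset V$ and $T$ vanishes on $L$, (A.3) gives

$$\lambda_j\big((G(\xi)+T)|_V\big)\le\lambda_J(D(\xi)|_L)\le\lambda_{J+1}(D(\xi))+\epsilon\le\mu+5\epsilon.$$

This is (5).

*Step 4: the case $\omega>4\epsilon$.* It suffices to find a linear map $\Psi:\mathbb R^p\to V$ with

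$$M[\Psi x]\le M[x]+\tfrac\epsilon2\|x\|^2. \tag{A.6}$$

Indeed, $M[x]\le-\epsilon\|x\|^2$ on some $j$-dimensional space. By (A.6), $\Psi$ is injective on that space and $M$ is negative definite on its image. Hence $\lambda_j((G(\xi)+T)|_V)<\mu$, which implies (5).

Suppose first that $\omega\le8/\epsilon$. Choose the scale with $4s<\omega\le8s$, and the center of $\xi$ at that scale. Then $A=A(\xi,\mu)$ equals $N(\xi)+tI$, where $t=\alpha(\xi)-s-\mu$. By (A.2), $t\in[\omega-2s,\omega]\subset(2s,8s]$. Together with (A.4) and (A.5), this gives

$$A\succeq2\epsilon I,\qquad \tfrac25A_0\preceq A\preceq\tfrac85A_0.$$

So $R$, which is self-adjoint in the inner product defined by $A$, has norm at most $3/5$ in that inner product.

Write $x=y+z$ with $y\in K$ and $z\in K^\perp$, and let $z^*=-A^{-1}B(\xi)y$. Because $T$ is supported on $E\subset K$, completing the square gives

$$M[y+z]=M[y+z^*]+A[z-z^*]. \tag{A.7}$$

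Iterating $z^*=Rz^*-A_0^{-1}B(\xi)y$ gives $z^*-Z(\xi,\mu)y=R^lz^*$. Since $\|B(\xi)\|\le1$,

$$A[R^lz^*]\le(3/5)^{2l}A[z^*]\le\epsilon^2\,\frac{\|y\|^2}{2\epsilon}\le\frac\epsilon2\|x\|^2.$$

By (A.7), the map $\Psi x=y+Z(\xi,\mu)y\in V$ satisfies (A.6).

If instead $\omega>8/\epsilon$, use (A.7) with $K=E$. Now $A=D(\xi)-\mu I\succeq(\omega-2)I\succeq(2/\epsilon)I$, so $A[z^*]\le\epsilon\|y\|^2/2$. Thus $\Psi=P_E$ satisfies (A.6). ∎

### A.5 Nonconvex score preservation

**Proof of Theorem 2.** Rescale $F$ so that $\kappa=1/\sqrt{m+1}$. Then $\|G_w\|\le\|w\|_\infty$. Put $E=\mathcal U$ and $J=m+4$. If $\dim E^\perp\le J$, then $p\le2m+5$ and we take $V=\mathbb R^p$. Otherwise, take $V$ from Proposition 2 with accuracy $\epsilon'=\epsilon\kappa/(6(m+5))$.

Fix a unit vector $u$ and let $y=P_Eu$. For $b>0$, consider the affine family

$$M_\theta=G_w+t_1yy^\top+t_2P_E,\qquad \theta=(w,t_1,t_2)\in[-1,1]^{m+1}\times[-b,b]^2.$$

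The last two terms are supported on $E$. Hence Proposition 1 applies with $k=m+3$ and accuracy $6\epsilon'$, using the same $V$ for every $u$ and $b$. Maximizing its conclusion over $\theta$, we obtain a unit $v\in V$ with

$$\sum_{i=0}^m\big|G_i[v]-G_i[u]\big|+b\,\big|(y^\top v)^2-\|y\|^4\big|+b\,\big|\|P_Ev\|^2-\|y\|^2\big|\le\epsilon\kappa.$$

Let $b\to\infty$ and pass to a convergent subsequence. The limit is a unit $v\in V$ for which the first sum is at most $\epsilon\kappa$, and for which $\|P_Ev\|=\|y\|$ and $|y^\top P_Ev|=\|y\|^2$. Equality in Cauchy–Schwarz gives $P_Ev=\pm y$.

Replacing $v$ by $-v$ changes no quadratic form, so we may assume $P_Ev=P_Eu$. The linear scores then agree, and (4) follows. For general $u\ne0$, apply this to $u/\|u\|$ and rescale. For $u=0$, take $v=0$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, set $\epsilon=C'_m n^{-2/m}(\log n)^{2+2/m}$ with $C'_m$ sufficiently large. If $\epsilon\le1/2$, then $\log(1/\epsilon)\le2\log n$, and the space in Theorem 2 has dimension at most $n$. Otherwise use $\mathcal U$, whose error is at most $2\kappa\delta\le4\epsilon\kappa\delta$. ∎

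### A.6 Small radii and smooth surrogates

We use the following case of Polyak's convexity principle (Polyak, 2001; see also Dymarsky, 2014). *If a quadratic map has parameters $\kappa,\sigma$ with $2\kappa r<\sigma$, then its image of $\mathbb B_r$ is convex.*

**Proof of Proposition 3.** The vector $G_w^{\,j}a_w$ is a homogeneous polynomial of degree $j+1$ in $w$. Counting monomials gives the dimension bound.

Since $\mathcal K_l\supseteq\mathcal U$, restricting $F$ to $\mathcal K_l$ preserves $\sigma$ and does not increase $\kappa$. Thus $F(\mathcal K_l\cap\mathbb B_r)$ is convex. By separation, it suffices to compare the restricted and unrestricted minima of $w^\top F$ for unit $w$.

An unrestricted minimizer $u$ satisfies $(G_w+\nu I)u=-a_w$, with $\nu\ge0$ and $\nu(\|u\|-r)=0$. Hence $\sigma\le(\kappa+\nu)r$, so $\kappa/\nu\le\vartheta$ and $\|u\|=r$. Iterating $u=-a_w/\nu-G_wu/\nu$ gives

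$$\operatorname{dist}(u,\mathcal K_l)\le(\kappa/\nu)^lr<r.$$

Let $v$ be the projection of $u$ onto $\mathcal K_l$, rescaled to length $r$. Then $\|v-u\|^2\le2(\kappa/\nu)^{2l}r^2$. Since the lengths agree,

$$w^\top\big(F(v)-F(u)\big)=\tfrac12(G_w+\nu I)[v-u]\le2\nu r^2(\kappa/\nu)^{2l}\le4\kappa\delta\,\vartheta^{2l-1}.\qquad∎$$

**Proof of Corollary 2.** Apply Theorem 2 to the Taylor model with $\epsilon=\sqrt\delta$. The remainders at $u$ and $v$ add at most $2Mr^3\le6M\delta^{3/2}$. Conversely, Theorem 1 with $\sigma=0$ forces $n^{-2/m}\le C_mK\sqrt\delta$. ∎

## B RELATED WORK

**Reduced trust-region domains.** The closest work is Anonymous (2027), from which we take the notion of a score-preserving subspace. Its general comparator has error $2\kappa\delta$ in dimension at most $m+1$. Corollary 1 gives the worst-case rate in every larger dimension, up to logarithms. Exact subspace reductions for constrained trust-region problems are known for quasi-Newton Hessians (Grapiglia et al., 2013). Vu et al. (2017) use random projections for a quadratic objective with linear constraints. Their error bound contains the nuclear norm of the Hessian, which can grow with $p$. Our bound uses operator norms and allows indefinite quadratic constraints.

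**Convex approximation and trade-off sets.** Grid constructions approximate a bounded Pareto frontier of $m+1$ objectives with $O(\epsilon^{-m})$ points, following Papadimitriou & Yannakakis (2000). For convex bodies, Dudley (1974) and Bronshteyn & Ivanov (1975) obtain $O(\epsilon^{-m/2})$. Applied to a score image, the convex results control only its convex hull, with an error that scales with its diameter. Theorem 2 obtains the convex exponent for the image itself, with an error independent of the gradient sizes. The radius $\sigma/(2\kappa)$ is due to Polyak (2001), and Dymarsky (2014) refines it for individual quadratic maps. Theorem 1 and Proposition 3 show that it is also the threshold for worst-case dimension.

**Systems of quadratic inequalities.** Agrachev & Lerario (2012) study the topology of a quadratic system through the inertia of its linear combinations. That viewpoint motivated Proposition 1, which is a quantitative stability statement under compression. Our proof uses a continuous selection and a fixed point in place of their spectral sequence.

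**Parametric eigenproblems.** Sirković & Kressner (2016) and Manucci et al. (2024) build subspaces from low eigenvectors at sampled parameters in order to approximate the smallest eigenvalue. Bounding subspace dimension by counting the coefficients of a Neumann series is also an established technique (Bachmayr & Cohen, 2017). Proposition 2 combines these two ingredients across scales. It needs no spectral gap and is uniform over unbounded perturbations on a fixed subspace, which is what allows the tangent scores to be preserved exactly.
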